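# How Many Pretraining Prompts Does a Frozen Representation Need? A Threshold at Two for Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2023) study in-context regression in which each prompt applies a fresh Gaussian linear head to a shared $D$-dimensional representation. Their transformers compute a frozen representation and run ridge regression on it. We ask how much pretraining this mechanism needs. Existing fast rates for general representation classes require at least $D$ prompts, so that the heads span $\mathbb R^D$. We show that two suffice. Consider any class of bounded representations with metric entropy $H$, any known input distribution, and Gaussian noise of variance at most one. Then $n\ge2$ prompts of length $N$ yield a frozen representation on which ridge regression has error $\widetilde O((D+H/n)/N)$.

For two-layer MLPs with width and input dimension $D$, under worst-case input distributions, we prove three lower bounds. No learner improves this rate beyond logarithms. For $n\le D/4$, the frozen representation must have dimension $\Omega(D^2/n)$. With one prompt and unit noise, ridge regression on any representation is limited to the rate $N^{-1/2}$ until $N$ is exponential in $D$. The main tool is a sharp, dimension-free entropy inequality for complex Gaussian mixtures, which we derive from the Calabi–Yau theorem. Our learner is not computationally efficient.

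## 1 Introduction

In the model of Guo et al. (2023), all prompts share a representation $\Phi^\star$, and each prompt has its own Gaussian linear head. They construct transformers with two modules: one computes $\Phi^\star$, and the other runs ridge regression in context. They also find evidence of this division in trained models. For an MLP representation with depth $L$, width $D$ and input dimension $d$, they deduce that

$$\widetilde O\big((L+\kappa)^2(D+d)^2\varepsilon^{-2}\big)$$

pretraining prompts suffice for excess risk $\varepsilon$, where $\kappa$ is a condition number.

There appears to be an obstacle to lowering this number very far. However long they are, $n$ prompts exhibit only $n$ linear combinations of the $D$ features. The first module is frozen after pretraining and the second is linear, so a feature that is missed cannot be recovered in context. This suggests that $n\ge D$ is necessary, as task diversity assumptions require.

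This paper shows that the obstacle disappears when the learned representation may be wider than the true one. We work with bounded representations, a known input distribution, and noise variance at most one.

- **Two prompts give the fast rate.** For every $n\ge2$, a frozen representation followed by ridge regression achieves error $\widetilde O((D+H/n)/N)$ (Theorem 1). For MLPs with bounded inputs and weights, $2+\widetilde O(L^2(D+d)^2/(N\varepsilon))$ prompts therefore suffice whenever $\varepsilon$ exceeds $D/N$ by a polylogarithmic factor.
- **The rate and the extra width are optimal.** For two-layer MLPs with $d=D$ and worst-case inputs, every learner has error $\Omega(\min\{1,(D+D^2/n)/N\})$. For $2\le n\le D/4$, the dimension needed by a frozen representation is $D^2/n$, up to logarithms (Theorems 1 and 3).
- **One prompt gives only the slow rate.** One prompt yields error $\widetilde O(\sqrt{(D+H)/N})$. For the same MLPs at unit noise, no predictor linear in the context labels improves the exponent of $N$ in the range $N\le2^{D/5}$ (Theorems 1 and 3).
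- **A sharp entropy inequality explains the threshold.** Two real Gaussian tasks form one complex Gaussian task. For complex Gaussian mixtures, the loss from replacing the mixture by its posterior mean covariance is at most the mutual information, with optimal constant one (Theorem 2).

## 2 Related work

**Representation learning across tasks.** Maurer et al. (2016) give bounds for general task distributions. These contain a term $n^{-1/2}$ that does not improve with $N$. The closest results to ours are those of Du et al. (2021), who prove a rate of the form $\sigma^2(\text{complexity}/(nN)+D/N)$ for general classes. They assume that the training heads are well conditioned, which forces $n\ge D$, and that feature covariances concentrate. Tripuraneni et al. (2020) also assume task diversity. We need neither assumption. We instead use the Gaussian law of the heads and a wider representation. Our bound has no factor $\sigma^2$, and Theorem 3(a) shows that none is possible in this generality.

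**Pretraining for in-context learning.** The bound of Guo et al. rests on Bai et al. (2023). Raventós et al. (2023) and Wu et al. (2024) study the number of tasks needed for in-context linear regression. Baxter (1997) and Jeon et al. (2024) analyze the full hierarchical Bayes predictor, for which the cost of learning the shared structure is of order $H/(nN)$ in log loss. That predictor continues to infer the representation from the test prompt. We obtain this order for a predictor whose representation is frozen and whose output is linear in the test labels.

**Monge–Ampère methods.** Solving a Monge–Ampère equation and then comparing a determinant with a trace is a classical device (Gromov, 1990; Demailly, 1993; Serre, 2018). It has recently been applied to Kakeya and joints problems. See arXiv:2612.20799, which also describes work of X. Hu using the complex equation. To our knowledge, Theorem 2 and its statistical use are new.

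## 3 Preliminaries

**Prompts.** Let $\mathsf P_x$ be a distribution on a set $\mathcal X$. Let $\mathcal F$ be a class of measurable maps $\Phi:\mathcal X\to\mathbb R^D$ with $\|\Phi(x)\|\le1$. Fix $\Phi^\star\in\mathcal F$ and $\sigma\in[0,1]$. A prompt $(x_i,y_i)_{i\le N}$ is generated by

$$w\sim\mathsf N(0,I_D),\qquad f=\langle w,\Phi^\star(\cdot)\rangle,\qquad x_i\sim\mathsf P_x,\qquad y_i=f(x_i)+\sigma\xi_i,$$

where $\xi_i\sim\mathsf N(0,1)$ and all draws are independent.

**Pretraining.** A learner knows $\mathcal F,\mathsf P_x,\sigma$, may be randomized, and receives $n$ independent prompts. On a fresh prompt, it predicts $\hat y_i$ from $x_i$ and the earlier examples. Its error is

$$\mathcal E=\frac1N\sum_{i=1}^N\mathbb E\big(\hat y_i-f(x_i)\big)^2,$$

where the expectation includes pretraining. The risk used by Guo et al. equals $(\mathcal E+\sigma^2)/2$. Thus $\mathcal E$ bounds the excess risk over any other predictor.

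**Frozen representations.** A *frozen ridge learner* uses pretraining to choose a map $\widehat\Phi:\mathcal X\to\mathbb R^{D'}$. It then predicts $\hat y_i=\langle\hat w_i,\widehat\Phi(x_i)\rangle$, where

$$\hat w_i=\arg\min_w\ \sum_{j<i}\big(\langle w,\widehat\Phi(x_j)\rangle-y_j\big)^2+\|w\|^2.\tag{Ridge}$$

**Entropy.** Put $\iota=\log(3nN)$ and $\eta=1/(nN^2)$. Let $H$ be the logarithm of the least size of an $\eta$-net $\mathcal F_0\subseteq\mathcal F$ in the norm $\sup_x\|\Phi(x)\|$. We assume $H<\infty$. The letters $c,C$ denote positive absolute constants.

**MLPs.** Fix $\rho\in(0,1)$, let $\sigma_\rho(t)=\max\{t,\rho t\}$, and let $\mathcal X$ lie in the unit ball of $\mathbb R^d$. The MLP class consists of the width-$D$ maps

$$\Phi(x)=\sigma_\rho\big(B_L\cdots\sigma_\rho(B_1x)\big)$$

with $\|B_\ell\|_{\rm op}\le\beta$, where $\beta\ge1$, and with $\|\Phi\|\le1$ on $\mathcal X$. Changing every matrix by at most $\delta$ changes $\Phi$ by at most $L\beta^{L-1}\delta$. A volume argument therefore gives

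$$H\le\big(dD+(L-1)D^2\big)\log(3L\beta^LnN^2).\tag{1}$$

The notation $\widetilde O$ hides powers of $\log(nNDL\beta)$.

## 4 Pretraining a frozen representation

### 4.1 Upper bounds

Define

$$\Delta=\begin{cases}\iota\,(\iota D+H/n),&n\ge2,\\[2pt] \iota^2\sqrt{N(D+H)},&n=1.\end{cases}$$

The following theorem is proved in Appendix B.

**Theorem 1 (Frozen representations from few prompts).** *In the setting of Section 3, there is a frozen ridge learner with $\mathcal E\le C\Delta/N$ for every $\Phi^\star\in\mathcal F$. It can be chosen to have either one of the following properties.*

*(a) Its representation has the form $\widehat\Phi=N^{-1/2}[\Phi_1;\dots;\Phi_N]$, with each $\Phi_l\in\mathcal F$.*

*(b) Its dimension satisfies $\mathbb ED'\le C\Delta$ for every $\Phi^\star\in\mathcal F$.*

The learner in (a) concatenates $N$ draws from a posterior over representations. For MLPs, the result is an MLP of depth $L$ and width $ND$. Appendix B.4 implements this predictor with the two modules of Guo et al.

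Combining Theorem 1 with (1) gives the sample complexity stated in the introduction. It gains a factor $N$, replaces $\varepsilon^{-2}$ by $\varepsilon^{-1}$, and removes $\kappa$. It applies to a different training procedure and a larger transformer than the earlier bound.

**Proof techniques.** The following picture motivates the result but is not used in the proof. The functions $\langle w,\Phi\rangle$ form a set of dimension roughly $H+D$. The span of the true features is a linear space inside this set, passing through each observed task. It should therefore lie in the tangent space at that task. A representation that contains the tangent space contains features that no training head has exhibited.

The rigorous replacement is an entropy inequality. We write $\mathsf{CN}$ for the circular complex Gaussian law and $\mathsf I$ for mutual information.

**Theorem 2 (Entropy inequality).** *Let $\theta$ take finitely many values, and let each $\Sigma_\theta$ be positive definite.*

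*(a) If $z\mid\theta\sim\mathsf{CN}(0,\Sigma_\theta)$ in $\mathbb C^m$, then*

$$\mathbb E\log\det\mathbb E[\Sigma_\theta\mid z]-\mathbb E\log\det\Sigma_\theta\le\mathsf I(\theta;z).$$

*Equality holds when $m=1$.*

*(b) If the $\Sigma_\theta$ are real, $n\ge2$, and $z_1,\dots,z_n$ are i.i.d. $\mathsf N(0,\Sigma_\theta)$ given $\theta$, then*

$$\mathbb E\log\det\mathbb E[\Sigma_\theta\mid z_{1:n}]-\mathbb E\log\det\Sigma_\theta\le\frac{\mathsf I(\theta;z_{1:n})}{\lfloor n/2\rfloor}.$$

The left side of (b) is the Bayes risk of covariance estimation under the loss $2\,\mathrm{KL}(\mathsf N(0,\Sigma_\theta)\,\|\,\mathsf N(0,\widehat\Sigma))$. With $K$ candidates, two samples thus give risk at most $\log K$, whatever the dimension and the condition numbers.

Theorem 2 does not apply directly to prompts, because each prompt has its own inputs. We bridge this gap by showing that randomly located examples are at least as useful as an observation of the whole task in Gaussian white noise (Lemma A.2 and Proposition B.3). This step needs no concentration of feature covariances.

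### 4.2 Lower bounds

Let $\mathcal M_D$ be the MLP class with $L=2$, $d=D$ and $\beta=C_\rho D^3$, where $C_\rho$ is a sufficiently large constant depending only on $\rho$. By (1), it has $H=\widetilde O(D^2)$. The following theorem is proved in Appendix C.

**Theorem 3 (Limits on rate, width and number of prompts).** *Let $D\ge18$. For each statement below, there is a finite set $\mathcal X$ in the unit ball, depending only on $D$ and $n$, with $\mathsf P_x$ uniform on it. Every learner of the stated kind incurs the stated error for some $\Phi^\star\in\mathcal M_D$.*

*(a) For all $n,N$ and $\sigma\in[0,1]$, every learner has*

$$\mathcal E\ge c\min\Big\{1,\frac{D+D^2/n}{N}\Big\}.$$

*(b) Let $n\le D/4$. Suppose $\hat y_i=\langle v_i,\widehat\Phi(x_i)\rangle$, where $\widehat\Phi$ is frozen and $v_i$ is any function of the pretraining data and the earlier examples. If $\mathbb ED'\le D^2/(64n)$ for every $\Phi^\star$, then $\mathcal E\ge1/4$. This holds for all $N$ and $\sigma\in[0,1]$.*

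*(c) Let $n=1$, $\sigma=1$ and $N\le2^{D/5}$. Suppose $\hat y_i=\sum_{j<i}c_{ij}y_j$, where the coefficients depend only on pretraining and on $x_1,\dots,x_i$. Then*

$$\mathcal E\ge c\min\{1,\sqrt{D/N}\}.$$

Part (a) shows that freezing the representation costs only logarithmic factors in the minimax rate once $n\ge2$.

Part (b) identifies what task diversity is needed for. A learner that outputs a $D$-dimensional representation fails whenever $n\le D/64$, even with arbitrarily long noiseless prompts. Theorem 1(b) attains the required dimension up to logarithms for $2\le n\le D/4$.

Part (c) covers ridge regression on representations of any dimension, with any penalty chosen independently of the test labels. For example, at $N=D^7$, one prompt leaves error $\Omega(D^{-3})$, whereas two give $\widetilde O(D^{-5})$. The proof uses a finite class with one feature and $H=\Theta(D)$. On that class, the one-prompt bound of Theorem 1 is tight up to logarithms for $D\le N\le2^{D/5}$.

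## 5 Conclusion

With Gaussian heads and a known input distribution, a frozen representation followed by ridge regression attains the fast rate from two prompts onward. It compensates for missing tasks with extra width. For two-layer MLPs with $d=D$, both the rate and the extra width are optimal up to logarithms.

Our learner uses exact posteriors and priors supplied by the minimax theorem, so the results say nothing about gradient-based pretraining. We also do not determine the optimal dependence on $L$, excess risks below the scale $D/N$, or the corresponding rates for dynamical systems.

## References

- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 1997.
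- J.-P. Demailly. A numerical criterion for very ample line bundles. *J. Differential Geom.*, 1993.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- *Endpoint curved Kakeya–Brascamp–Lieb inequalities and low regularity.* arXiv:2612.20799, 2026.
- M. Gromov. Convex sets and Kähler manifolds. In *Advances in Differential Geometry and Topology*, 1990.
- T. Guo, W. Hu, S. Mei, H. Wang, C. Xiong, S. Savarese, Y. Bai. How do transformers learn in-context beyond simple functions? arXiv:2310.10616, 2023.
- H. J. Jeon, J. Lee, Q. Lei, B. Van Roy. An information-theoretic analysis of in-context learning. arXiv:2401.15530, 2024.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough. COLT, 2020.
- A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.
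- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- A. Raventós, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.
- D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C*, 2018.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS, 2020.
- J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu, P. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.
- S.-T. Yau. On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I. *Comm. Pure Appl. Math.*, 1978.
- F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.

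## A Technical tools

For positive definite $m\times m$ matrices $A$ and $M$, the inequality $\log t\le t-1$ gives

$$\log\det M\le\operatorname{tr}(AM)-m-\log\det A,\tag{2}$$

with equality at $A=M^{-1}$.

**Theorem A.1 (Yau, 1978).** *Let $(X,\omega_0)$ be a compact connected Kähler manifold of complex dimension $m$. Let $\Omega$ be a smooth positive volume form with $\int\Omega=\int\omega_0^m$. There is a Kähler form $\omega$, cohomologous to $\omega_0$, with $\omega^m=\Omega$.*

### A.1 Proof of Theorem 2

**Step 1: a metric on projective space.** Let $\pi$ be the law of $\theta$, and draw an independent $z_0\sim\mathsf{CN}(0,1)$. On $\mathbb{CP}^m$, consider the Fubini–Study forms

$$\omega_\theta=\frac{\mathrm i}{2\pi}\,\partial\bar\partial\log\big(|z_0|^2+z^*\Sigma_\theta^{-1}z\big).$$

They are cohomologous, since the difference of two potentials is a smooth function on $\mathbb{CP}^m$.

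Given $\theta$, the vector $(z_0,\Sigma_\theta^{-1/2}z)$ is a standard complex Gaussian. Unitary invariance therefore gives two facts. First, the point $[z_0:z]$ has law $\omega_\theta^m$. Second, the variable

$$R=|z_0|^2+z^*\Sigma_\theta^{-1}z$$

is independent of $(\theta,[z_0:z])$ and has law $\mathrm{Gamma}(m+1,1)$. In particular, $\mathbb ER=m+1$ and $\mathbb ER^{-1}=1/m$.

By Theorem A.1, there is a Kähler form $\omega$ in the common class with $\omega^m=\sum_\theta\pi_\theta\omega_\theta^m$. In the chart $\zeta=z/z_0$, let $g$ and $g_\theta$ be the Hermitian matrices of $\omega$ and $\omega_\theta$. Thus, with $q=\zeta^*\Sigma_\theta^{-1}\zeta$, we have $(g_\theta)_{jk}=\partial_{\bar\zeta_j}\partial_{\zeta_k}\log(1+q)$. Differentiation and the Sherman–Morrison formula give

$$g_\theta^{-1}=(1+q)(\Sigma_\theta+\zeta\zeta^*),\qquad\det g_\theta=\frac{1}{(1+q)^{m+1}\det\Sigma_\theta}.\tag{3}$$

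Pointwise, $\operatorname{tr}(gg_\theta^{-1})\,\omega_\theta^m=m\,\omega\wedge\omega_\theta^{m-1}$. Stokes' theorem gives $\int\omega\wedge\omega_\theta^{m-1}=1$. Also, $\det g_\theta/\det g$ is the ratio of the conditional density of $\zeta$ to its marginal density. Hence

$$\mathbb E\operatorname{tr}(gg_\theta^{-1})=m,\qquad\mathbb E\log\frac{\det g_\theta}{\det g}=\mathsf I(\theta;\zeta)\le\mathsf I(\theta;z).\tag{4}$$

**Step 2: the metric estimates the precision matrix.** Define

$$A=\frac{m\,g(\zeta)}{|z_0|^2}=\frac mR(1+q)\,g(\zeta).$$

The first expression shows that $A$ is a function of $(z_0,z)$ alone. By (3), $(1+q)\Sigma_\theta\preceq g_\theta^{-1}$. Independence of $R$ and (4) then give

$$\mathbb E\operatorname{tr}(A\Sigma_\theta)\le\mathbb E[m/R]\;\mathbb E\operatorname{tr}(gg_\theta^{-1})=m.$$

Again by (3),

$$-\log\det(A\Sigma_\theta)=m\log\frac Rm+\log\frac{R}{|z_0|^2}+\log\frac{\det g_\theta}{\det g}.$$

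All three terms are integrable, and the last is bounded because $\mathbb{CP}^m$ is compact. By Jensen's inequality, the first has mean at most $1$. The second has mean at most $\log(m+1)+1$, since $\mathbb E\log|z_0|^2\ge-1$.

Apply (2) with $M=\mathbb E[\Sigma_\theta\mid z]=\mathbb E[\Sigma_\theta\mid z_0,z]$. Since $\mathbb E\operatorname{tr}(AM)=\mathbb E\operatorname{tr}(A\Sigma_\theta)\le m$, we obtain

$$\mathbb E\log\det M-\mathbb E\log\det\Sigma_\theta\le\mathsf I(\theta;z)+\log(m+1)+2.\tag{5}$$

**Step 3: removing the dimension.** Apply (5) to $r$ independent copies of $(\theta,z)$, with block diagonal covariance. The left side and the mutual information are multiplied by $r$. The remainder becomes $\log(rm+1)+2$. Dividing by $r$ and letting $r\to\infty$ proves the inequality in (a).

When $m=1$, let $t=|z|^2$ have density $p$ and survival function $F$. Then $\mathbb E[\Sigma_\theta\mid z]=F(t)/p(t)$ and $\mathbb E\log F(t)=-1$. Writing $h$ for differential entropy, the left side of (a) equals

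$$h(t)-1-\mathbb E\log\Sigma_\theta=h(t)-h(t\mid\theta)=\mathsf I(\theta;z).$$

**Step 4: real samples.** For $n=2k$, apply (a) to $(z_1+\mathrm iz_2,\dots,z_{n-1}+\mathrm iz_n)$, whose conditional law is $\mathsf{CN}(0,I_k\otimes2\Sigma_\theta)$. This gives (b). One further sample cannot increase the left side, by concavity of $\log\det$, and cannot decrease the information. ∎

### A.2 Comparing Poisson and Gaussian observations

The next lemma is in the spirit of the less-noisy ordering of channels (Makur and Polyanskiy, 2018).

**Lemma A.2.** *Let $(\theta,\Lambda)$ be random, where $\theta$ takes finitely many values and $\Lambda$ is a finite measure on a Euclidean space. Suppose that $\mu=\int u\,d\Lambda$ is bounded and that $S=\int uu^\top d\Lambda\preceq s^2I$ almost surely. Given $(\theta,\Lambda)$, let $\Xi$ be a Poisson process with intensity $\Lambda$, and let $z\sim\mathsf N(\mu,s^2I)$. Then, for any real positive definite $m\times m$ matrices $M_\theta$,*

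$$\mathbb E\log\det\mathbb E[M_\theta\mid\Xi]\le\mathbb E\log\det\mathbb E[M_\theta\mid z].$$

*Proof.* For a vector $h$, define

$$e_h=\exp\big(\langle h,z\rangle-s^2\|h\|^2/2\big),\qquad\tilde e_h=\prod_{u\in\Xi}(1+\langle h,u\rangle).$$

Let $\mathbb E'$ denote expectation given $(\theta,\Lambda)$. The Gaussian and Poisson generating functionals give $\mathbb E'e_h=\mathbb E'\tilde e_h=e^{\langle h,\mu\rangle}$ and

$$\mathbb E'[e_he_{h'}-\tilde e_h\tilde e_{h'}]=e^{\langle h+h',\mu\rangle}\,e^{h^\top Sh'}\big(e^{h^\top(s^2I-S)h'}-1\big).$$

Each of the three factors is a positive semidefinite kernel in $(h,h')$.

Take finite sums $v=\sum_le_{h_l}c_l$ and $\tilde v=\sum_l\tilde e_{h_l}c_l$ with $c_l\in\mathbb R^m$. They have the same mean. The matrix $(c_l^\top M_\theta c_{l'})_{l,l'}$ is positive semidefinite, so the Schur product theorem gives $\mathbb E\,\tilde v^\top M_\theta\tilde v\le\mathbb E\,v^\top M_\theta v$.

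For any observation $O$ and any fixed vector $b$,

$$\mathbb E\,b^\top\mathbb E[M_\theta\mid O]^{-1}b=\sup_{v\in L^2(O)}\mathbb E\big[2b^\top v-v^\top M_\theta v\big].$$

The law of $z$ has all exponential moments. By uniqueness of Laplace transforms, the functions $e_h$ span a dense subspace of $L^2(z)$. Replacing $v$ by $\tilde v$ therefore shows that

$$\mathbb E\operatorname{tr}\big(\mathbb E[M_\theta\mid\Xi]^{-1}\big)\ge\mathbb E\operatorname{tr}\big(\mathbb E[M_\theta\mid z]^{-1}\big).$$

Apply this to $M_\theta+tI$ and integrate, using

$$\log\det M=\int_0^\infty\Big(\frac m{1+t}-\operatorname{tr}(M+tI)^{-1}\Big)dt.\qquad∎$$

## B Proofs for Section 4.1

Write $\mathcal F_0=\{\Phi_\theta:\theta\in\Theta\}$, so that $\log|\Theta|=H$. Let $\psi=(\psi_1,\dots,\psi_m)$ be an orthonormal basis in $L^2(\mathsf P_x)$ for the span of all coordinates of these maps.

Almost surely, $\Phi_\theta=A_\theta^\top\psi$ for a matrix $A_\theta$. The matrix $T_\theta=A_\theta A_\theta^\top$ has rank at most $D$ and trace at most $1$. For a distribution $\nu$ on $\Theta$ and a number $a>0$, put

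$$T_\nu=\sum_\theta\nu_\theta T_\theta,\qquad\Gamma_a(\nu)=\log\det(I+aT_\nu)\in[0,a].$$

### B.1 From determinants to prediction error

Let $G_\Phi$ and $\widehat G$ be the Gram matrices of $\Phi$ and $\widehat\Phi$ on the same $N$ independent inputs. When $\|\widehat\Phi\|\le1$ almost surely, define

$$\mathcal L(\widehat\Phi,\Phi)=\mathbb E_{x_{1:N}}\Big[\operatorname{tr}\big((I+\widehat G)^{-1}G_\Phi\big)+\log\det(I+\widehat G)\Big]\in[0,2N].$$

**Lemma B.1.** *For a fixed such $\widehat\Phi$, the predictor (Ridge) has $N\mathcal E\le2\mathcal L(\widehat\Phi,\Phi^\star)$.*

*Proof.* Fix the inputs and write $\hat y_i=c_i^\top y_{<i}$. Consider the auxiliary Gaussian model with representation $\widehat\Phi$ and unit noise. In this model, $\hat y_i$ is the posterior mean of the $i$th noiseless label. Let $v_i\le1$ be its posterior variance. The noise contributes $\|c_i\|^2$ to this mean squared error, so $\|c_i\|^2\le v_i$.

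Factoring the density of $\mathsf N(0,I+\widehat G)$ into conditional densities gives the standard identities (Zhdanov and Kalnishkan, 2013)

$$\sum_i\frac{(u_i-c_i^\top u_{<i})^2}{1+v_i}=u^\top(I+\widehat G)^{-1}u,\qquad\prod_i(1+v_i)=\det(I+\widehat G),$$

for every $u\in\mathbb R^N$. Take $u=(f(x_i))_{i\le N}$, which has covariance $G_{\Phi^\star}$. In the true model, the total squared error has mean

$$\mathbb E\sum_i(u_i-c_i^\top u_{<i})^2+\sigma^2\sum_i\|c_i\|^2.$$

The claim follows from $1+v_i\le2$ and $v_i\le2\log(1+v_i)$. ∎

**Lemma B.2.** *Fix $\nu$ and let $\theta\sim\nu$.*

*(a) If $\theta_1,\dots,\theta_N$ are further independent draws from $\nu$ and $\widehat\Phi=N^{-1/2}[\Phi_{\theta_1};\dots;\Phi_{\theta_N}]$, then $\mathbb E\mathcal L(\widehat\Phi,\Phi_\theta)\le3\Gamma_N(\nu)$.*

*(b) There is a map $\widehat\Phi$, determined by $\nu$, with $\|\widehat\Phi\|\le1$ almost surely, $D'\le\min\{N,2\Gamma_N(\nu)\}$, and $\mathbb E\mathcal L(\widehat\Phi,\Phi_\theta)\le4\Gamma_N(\nu)$.*

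*Proof.* Let $\Psi$ have rows $\psi(x_i)^\top$, and put $G_\theta=\Psi T_\theta\Psi^\top$ and $G_\nu=\Psi T_\nu\Psi^\top$. Since $\mathbb E\Psi^\top\Psi=NI$, Jensen's inequality gives

$$\mathbb E\log\det(I+G_\nu)=\mathbb E\log\det\big(I+T_\nu^{1/2}\Psi^\top\Psi T_\nu^{1/2}\big)\le\Gamma_N(\nu).\tag{6}$$

We also use $\operatorname{tr}((I+G)^{-1}G)\le\log\det(I+G)$ for $G\succeq0$.

(a) Fix the inputs and let $G^+=\widehat G+G_\theta/N$. Since $G_\theta/N\preceq I$, we have $I+G^+\preceq2(I+\widehat G)$. Exchangeability of the $N+1$ draws and Jensen's inequality give

$$\mathbb E\operatorname{tr}\big((I+\widehat G)^{-1}G_\theta\big)\le\frac{2N}{N+1}\mathbb E\operatorname{tr}\big((I+G^+)^{-1}G^+\big)\le\frac{2N}{N+1}\log\det\Big(I+\frac{N+1}NG_\nu\Big).$$

The last expression is at most $2\log\det(I+G_\nu)$. Also, $\mathbb E\log\det(I+\widehat G)\le\log\det(I+G_\nu)$. Now apply (6).

(b) Let $T'$ be the spectral part of $T_\nu$ with eigenvalues at least $1/N$. Take $\widehat\Phi=(T')^{1/2}\psi$, expressed in an orthonormal basis of the range of $T'$. Then $\|\widehat\Phi\|^2\le\psi^\top T_\nu\psi\le1$ almost surely.

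The bound $D'\le N$ follows from $\operatorname{tr}T_\nu\le1$. The inequality $\min\{1,t\}\le2\log(1+t)$ gives

$$D'+N\operatorname{tr}(T_\nu-T')\le2\Gamma_N(\nu).$$

Finally, $\widehat G\preceq G_\nu$ and $\mathbb E\operatorname{tr}(G_\nu-\widehat G)=N\operatorname{tr}(T_\nu-T')$. Thus

$$\mathbb E\mathcal L(\widehat\Phi,\Phi_\theta)\le\mathbb E\big[2\log\det(I+\widehat G)+\operatorname{tr}(G_\nu-\widehat G)\big]\le4\Gamma_N(\nu).\qquad∎$$

### B.2 The posterior has a small determinant

**Proposition B.3.** *Let $\theta$ have any prior on $\Theta$. Let $\mathcal D$ consist of $n$ prompts generated from $\Phi_\theta$ with $\sigma=1$, and let $\nu_{\mathcal D}$ be the posterior. Then $\mathbb E\Gamma_N(\nu_{\mathcal D})\le C\Delta$.*

*Proof.* Set $B^2=12\iota$, $a=N/(2B^2)$, $M_\theta=I+aT_\theta$ and $M_\nu=I+aT_\nu$. For an observation $O$, define

$$\mathcal R(O)=\mathbb E\log\det\mathbb E[M_\theta\mid O].$$

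Concavity of the logarithm gives $\Gamma_N\le(N/a)\Gamma_a$. Hence

$$\mathbb E\Gamma_N(\nu_{\mathcal D})\le24\iota\,\mathcal R(\mathcal D).\tag{7}$$

If $N<12\iota$, then $\mathcal R(\mathcal D)\le a<1$ and we are done. Assume $N\ge12\iota$.

By (2), $\mathcal R(O)$ is the Bayes risk for choosing $\nu$ under the loss

$$\operatorname{tr}(M_\nu^{-1}M_\theta)-m+\log\det M_\nu\in[0,2a].$$

Consequently, processing $O$ cannot decrease $\mathcal R$. Moreover, changing the joint law of $(\theta,O)$ by $\delta$ in total variation changes $\mathcal R$ by at most $2a\delta$.

**Step 1: reduction to white noise.** Let $w_t$ be the head of prompt $t$, and let $[y]_B$ denote $y$ clipped to $[-B,B]$. Imagine that each prompt continues indefinitely. From prompt $t$, keep the first $N_t$ examples, where the $N_t\sim\mathrm{Poisson}(N/2)$ are independent. Map each retained example to

$$u=\frac2N\,[y]_B\;e_t\otimes\psi(x)\in\mathbb R^{nm},$$

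where $e_t$ is the $t$th standard basis vector of $\mathbb R^n$.

Given $(\theta,w_{1:n})$, these points form a Poisson process $\Xi$. The first moment of its intensity has blocks

$$\mu_t'=\mathbb E\big[[y]_B\,\psi(x)\mid\theta,w_t\big],\qquad\|\mu_t'\|\le B.$$

The second moment is at most $(2B^2/N)I=I/a$. Lemma A.2 gives $\mathcal R(\Xi)\le\mathcal R(z')$, where $z'\sim\mathsf N(\sqrt a\,\mu',I)$.

The process $\Xi$ can be generated from $\mathcal D$ unless some $N_t$ exceeds $N$. This event has probability at most $ne^{-N/6}\le1/N$.

Without clipping, the mean would be $\mu_t=A_\theta w_t$. Given $(\theta,x)$, a label is a centered Gaussian of variance at most $2$. Bessel's inequality and the tail bound $\mathbb P(|y|>s)\le2e^{-s^2/4}$ give

$$\mathbb E\|\mu_t-\mu_t'\|^2\le\mathbb E(|y|-B)_+^2\le8e^{-B^2/4}=8e^{-3\iota}.$$

Let $z\sim\mathsf N(\sqrt a\,\mu,I)$. By Pinsker's inequality, the laws of $(\theta,z)$ and $(\theta,z')$ differ in total variation by at most $\sqrt{2an}\,e^{-3\iota/2}\le1/N$. Therefore

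$$\mathcal R(\mathcal D)\le\mathcal R(z)+4a/N\le\mathcal R(z)+1.\tag{8}$$

Given $\theta$, the blocks $z_1,\dots,z_n$ are i.i.d. $\mathsf N(0,M_\theta)$.

**Step 2: at least two prompts.** By Theorem 2(b) and $\lfloor n/2\rfloor\ge n/3$,

$$\mathcal R(z)\le\mathbb E\log\det M_\theta+3H/n\le\iota D+3H/n.$$

Together with (7) and (8), this proves the claim for $n\ge2$.

**Step 3: one prompt.** We use the Jacobian of a convex projection, as in calculations of degrees of freedom (Meyer and Woodroofe, 2000). Write $z=u+\xi$, where $u\mid\theta\sim\mathsf N(0,aT_\theta)$ and $\xi$ is an independent standard Gaussian vector.

Let $\mathcal K$ be the convex hull of the centered balls of radius $2\sqrt N$ in the ranges of the $T_\theta$. By Gaussian concentration, its support function $h_{\mathcal K}$ satisfies

$$\mathbb Eh_{\mathcal K}(\xi)\le W:=2\sqrt N\big(\sqrt D+\sqrt{2H}\big).$$

Let $p=p(z)$ be the projection of $z$ onto $\mathcal K$. This map is the $1$-Lipschitz gradient of a convex function. Its Jacobian $J$ is therefore symmetric with $0\preceq J\preceq I$ almost everywhere. Gaussian integration by parts gives

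$$\mathbb E\operatorname{tr}J=\mathbb E\langle\xi,p\rangle\le W,\qquad\mathbb E\operatorname{tr}\big((I-J)aT_\theta\big)=\mathbb E\langle u,z-p\rangle.$$

If $\|u\|\le\sqrt N$, then $2u\in\mathcal K$, so $\langle z-p,2u-p\rangle\le0$. In that case,

$$\langle u,z-p\rangle\le\langle p-u,z-p\rangle\le h_{\mathcal K}(\xi)-\langle\xi,u\rangle.$$

Otherwise, $\langle u,z-p\rangle\le3\|u\|^2+\langle\xi,u\rangle$.

The term $\langle\xi,u\rangle$ has mean zero given $u$. We also have $\mathbb E\|u\|^4\le3a^2$ and

$$\mathbb P(\|u\|>\sqrt N)\le e^{-(\sqrt{24\iota}-1)^2/2}\le N^{-2}.$$

By Cauchy–Schwarz, $\mathbb E\langle u,z-p\rangle\le W+1$.

Apply (2) with $A=I-(1-1/N)J$ and $M=\mathbb E[M_\theta\mid z]$. Convexity in each eigenvalue gives $-\log\det A\le(\log N)\operatorname{tr}J$. Also,

$$\operatorname{tr}(AM_\theta)-m\le\operatorname{tr}\big((I-J)aT_\theta\big)+1.$$

Thus $\mathcal R(z)\le(1+\log N)W+2$. Equations (7) and (8) finish the proof. ∎

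### B.3 Proof of Theorem 1

The learner adds independent $\mathsf N(0,1-\sigma^2)$ noise to its pretraining labels, so that they have unit noise variance. We use the loss $\mathcal L$ for part (a) and the loss $\mathcal L+D'$ for part (b). On the maps of Lemma B.2, these losses lie in $[0,3N]$.

For any prior on $\Theta$, apply Lemma B.2 to the posterior. By Proposition B.3, the resulting learner has Bayes loss at most $C\Delta$. Since $\Theta$ is finite, the minimax theorem applies to the convex hull of the loss vectors of these learners. It gives a mixture of them with expected loss at most $C\Delta+1$ for every $\theta\in\Theta$.

Now let $\Phi^\star\in\mathcal F$, and choose $\Phi_\theta$ within distance $\eta$. Conditioning on the heads and inputs shows that the two pretraining laws have KL divergence at most $nN\eta^2/2$. Their total variation distance is therefore at most $1/(2N)$, which changes the expected loss by at most $3/2$.

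Finally, $G_{\Phi^\star}\preceq2G_{\Phi_\theta}+2G_{\Phi^\star-\Phi_\theta}$, so

$$\mathcal L(\widehat\Phi,\Phi^\star)\le2\mathcal L(\widehat\Phi,\Phi_\theta)+2N\eta^2.$$

The expected loss at $\Phi^\star$ is thus $O(\Delta)$. This bounds $\mathbb ED'$ in part (b), and Lemma B.1 bounds the error in both parts. ∎

### B.4 Implementation by a transformer

For MLPs, the map in Theorem 1(a) is an MLP of width $ND$. To see this, stack the first weight matrices, place the later ones in diagonal blocks, and scale the last layer by $N^{-1/2}$. Lemmas B.1 and B.3 of Guo et al. compute this representation and copy it to the label tokens.

Their Proposition B.4, which uses normalized ReLU attention, needs one change to match our penalty. Set its step size to one. Give its third head the attention score $\max\{0,1+\ell-k\}$ at query $k$ and key $\ell\le k$, and the value $-w$, where $w$ is the iterate stored at the key token. This score equals $1\{\ell=k\}$.

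The layer then takes a gradient step of size $1/(2i-1)$ on half the objective in (Ridge). That function is $1$-strongly convex and $i$-smooth. If $|y_j|\le B_y$ for all $j$, the iterates started from zero have norm at most $2\sqrt NB_y$. Their distance to the minimizer contracts by a factor at most $1-1/(2N)$ per layer.

Lemma B.2 of Guo et al. reads out the prediction. On such prompts, the transformer reproduces all $\hat y_i$ to accuracy $\varepsilon$. It has five heads, hidden dimension $2ND+d+10$, and depth $L+O(N\log(2+NB_y/\varepsilon))$.

## C Proofs for Section 4.2

### C.1 Two families of MLPs

Both families use a memorization gadget in the style of Baum (1988). For $t,b\in[q]$ and $|u_b|\le1/2$,

$$\sigma_\rho(t-b+\tfrac12+u_b)-\sigma_\rho(t-b+\tfrac12)=\begin{cases}u_b,&b\le t,\\ \rho u_b,&b>t.\end{cases}$$

Let $s_t$ be the sum of these expressions over $b$. Then $s_t-s_{t-1}=(1-\rho)u_t$ for $t\ge2$, and $s_q=\sum_bu_b$. So the linear map $u\mapsto s$ is invertible, with $\|u\|_\infty\le2q\|s\|_\infty/(1-\rho)$.

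Put $\gamma=4q/(\rho(1-\rho))$. Since $\sigma_\rho^{-1}$ maps $[-1,1]$ into $[-1/\rho,1]$, every function $[q]\to[-1,1]$ has the form $t\mapsto\sigma_\rho(\gamma s_t)$ with $\|u\|_\infty\le1/2$. This uses $2q$ first-layer neurons and one second-layer neuron.

**Tables.** Let $r\le D/2$ and $q=\lfloor D/(2r)\rfloor$, and take

$$\mathcal X=\{(e_j,t)/D:\ j\in[D-1],\ t\in[q]\}.$$

The preactivations $t-b+\frac12+u_{j,b}$ and $t-b+\frac12$ are linear functions of $x\in\mathcal X$. The gadget can therefore use a different vector $u$ for each $j$. Using it $r$ times realizes every map from $\mathcal X$ to the unit ball of $\mathbb R^r$, padded with zeros.

**Parities.** Let $k=\lfloor D/2\rfloor-1$ and

$$\mathcal X=\{(1,v,0,\dots,0)/D:\ v\in\{0,1\}^k\}.$$

For $S\subseteq[k]$, apply the gadget to $t=1+\sum_{j\in S}v_j\in[k+1]$. This realizes the representation $(\chi_S,0,\dots,0)$, where $\chi_S=(-1)^{\sum_{j\in S}v_j}$.

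Both families use at most $D$ neurons per layer, and all weights are $O_\rho(D^2)$. Hence they lie in $\mathcal M_D$.

### C.2 Proof of Theorem 3(a) and (b)

Suppose first that $n\le D/4$. Use tables with $r=2n$, so that $m:=|\mathcal X|\ge D^2/(16n)$. Only the first $r$ coordinates of each head matter. Let $V\subset\mathbb R^r$ be the span of the pretraining heads, which has dimension $n$ almost surely.

For each $x\in\mathcal X$, independently draw a uniform unit vector $\phi(x)\in\mathbb R^r$ and a uniform sign $s_x$. Decompose $\phi=\phi_V+\phi_\perp$ along $V$ and its orthogonal complement, and set

$$\Phi^\star(x)=\phi_V(x)+s_x\phi_\perp(x).$$

Given the heads, these vectors are again i.i.d. uniform on the sphere. Thus $\Phi^\star$ is independent of the heads, and its law is a valid prior. It suffices to bound the error averaged over this prior.

The pretraining data do not depend on the signs. For the test head $w$,

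$$f(x)=\langle w,\phi_V(x)\rangle+s_x\langle w,\phi_\perp(x)\rangle,\qquad\mathbb E\|\phi_\perp(x)\|^2=\tfrac12.$$

**Part (a).** If $x_i$ has not appeared earlier in the test prompt, then $s_{x_i}$ is independent of everything the learner has seen, even given $\phi$ and all heads. Therefore

$$\mathcal E\ge\frac1{2N}\sum_{i=1}^N(1-1/m)^{i-1}\ge\frac14\min\{1,m/N\}.$$

Since $D+D^2/n\le32m$, this proves (a) when $n\le D/4$.

If $n>D/4$, take $\mathcal X=\{e_1,\dots,e_D\}$ and $B_1=B_2=I$. The values $f(e_j)=w_j$ are independent standard Gaussians. Counting unseen inputs in the same way gives $\mathcal E\ge\frac12\min\{1,D/N\}$. This suffices because $D+D^2/n\le5D$.

**Part (b).** Let $Q$ be the orthogonal projection in $\mathbb R^{\mathcal X}$ onto the span of the coordinates of $\widehat\Phi$. The signs and the test head are independent of $(Q,\phi,V)$.

As a function of $x_i$, each prediction lies in the range of $Q$. Averaging over the signs and the test head gives

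$$\mathcal E\ge\frac1m\mathbb E\|(I-Q)f\|^2\ge\frac1m\mathbb E\sum_x\|\phi_\perp(x)\|^2(1-Q_{xx})\ge\frac12-\frac{\mathbb ED'}m\ge\frac14.\qquad∎$$

### C.3 Proof of Theorem 3(c)

We combine the dimension argument for kernel methods (see Kamath et al., 2020) with an information bound. Use the $K=2^k$ parities, with $S$ uniform. The assumptions give $k\ge8$ and $N\le\sqrt K$.

Fix $i$. Let $O$ consist of the pretraining prompt, the learner's randomness, and the test inputs $x_1,\dots,x_{i-1}$. As a function of $x_i$, the prediction lies in the span of the $i-1$ functions $c_{ij}$. This space is determined by $O$.

Let $g(O,S)\in[0,1]$ be the squared $L^2(\mathsf P_x)$ norm of the projection of $\chi_S$ onto this space. The parities are orthonormal, so $\sum_Sg(O,S)\le N$. The test head is independent of $(O,S)$, so the error at position $i$ is at least $1-\mathbb Eg$.

Let $w_1$ be the scalar coefficient of $\chi_S$ in the pretraining prompt. Condition on a value with $w_1^2\le(\log K)/(4N)$. Comparison with pure-noise labels bounds the conditional information:

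$$\mathsf I(S;O)\le Nw_1^2/2\le(\log K)/8.$$

Put $\lambda=\log(K/N)\ge\frac12\log K$. Under the product of the conditional laws of $O$ and $S$, the variable $e^{\lambda g}\le1+e^\lambda g$ has mean at most $2$. The Donsker–Varadhan inequality gives

$$\mathbb E[g\mid w_1]\le\frac{(\log K)/8+\log2}{\lambda}\le\frac14+\frac2k\le\frac12.$$

This holds at every position. Since $g\le1$ for the remaining values of $w_1$,

$$\mathcal E\ge\frac12\,\mathbb P\Big(w_1^2\le\frac{k\log2}{4N}\Big)\ge c\min\{1,\sqrt{D/N}\}.\qquad∎$$
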